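# The cost of an unknown location for the spatial sign covariance matrix in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which $m$ the law of the known-location spatial sign covariance matrix of $m$ observations can be reproduced, for all shape matrices at once, from $n$ observations with unknown location. For every non-normal scale mixture of normal distributions in dimension $p\ge 2n-1$, this can be done exactly if and only if $m\le n/2$. For the spatial signs themselves and $t$ distributions, we find the critical dimension when a vanishing total variation error is allowed: $(1-o(1))n$ signs can be reproduced if $n\le p=o(n^2)$, but only $(1/2+o(1))n$ if $p/n^2\to\infty$.

## 1. Introduction

Write $s(x)=x/|x|$ for the spatial sign of $x\in\mathbb R^p$, with $s(0)=0$. For a sample $\mathbb X_n=(X_1,\dots,X_n)^T$, the *spatial sign covariance matrix* (SSCM; Visuri, Koivunen and Oja, 2000) with location $\mu$ is
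$$S_n(\mathbb X_n,\mu)=\frac1n\sum_{i=1}^n s(X_i-\mu)s(X_i-\mu)^T .$$
Throughout, the observations are independent copies of
$$X=\mu+\sigma V^{1/2}Z,\qquad Z\sim N_p(0,I_p),\quad \sigma\sim H, \tag{1}$$
where $\sigma>0$ is independent of $Z$. The location $\mu$ and the positive definite matrix $V$ are unknown. The mixing distribution $H$ is fixed and may be known. A point mass $H$ gives the normal distribution, and $\sigma^{-2}\sim\chi^2_\nu/\nu$ gives the $t_\nu$ distribution. The law of $s(X-\mu)$, and hence that of the known-location SSCM, depends on $V$ only.

Dürre, Vogel and Tyler (2014) showed that, for fixed $p$, estimating $\mu$ leaves the limit distribution of the SSCM unchanged. They assume symmetry, $E|X-\mu|^{-3/2}<\infty$ and a location estimator with $L_4$ error $O(n^{-1/2})$. Their Tables 1 and 2, which extend to $p=1000$ with $n$ as small as 5, suggest much more. With the spatial median and $V=I_p$, the mean squared error is inflated by a factor close to $n/(n-1)$, at both the normal and the $t_2$ distribution. The location appears to cost one observation, whatever the dimension.

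We study how far a distributional statement of this kind can hold. A *rule* $\Phi$ is any measurable, possibly randomized, function of $\mathbb X_n$. It may depend on $H$. Define
$$\delta_S(n,m,p)=\inf_\Phi\ \sup_{\mu,V}\ d_{TV}\big(\mathcal L\{\Phi(\mathbb X_n)\},\ \mathcal L\{S_m(\mathbb X_m,\mu)\}\big),$$
where $d_{TV}\in[0,1]$ is the total variation distance. Define $\delta_{\rm sgn}$ and $\delta_{\rm obs}$ in the same way, with the targets $(s(X_i-\mu))_{i\le m}$ and $(X_i-\mu)_{i\le m}$. Then
$$\delta_S\le\delta_{\rm sgn}\le\delta_{\rm obs}.$$
These quantities are deficiencies in the sense of Le Cam (1964); see Lou, Bresler and Pananjady (2024) for recent work on such reductions. If $\delta_{\rm sgn}$ is small, every sign procedure designed for $m$ observations with known location can be run on $n$ observations with unknown location, with nearly the same distribution.

There are two classical rules.

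(I) At the normal distribution, Helmert's transformation gives $\delta_{\rm obs}(n,n-1,p)=0$.

(II) For every $H$, the signs of $X_1-X_2,\ X_3-X_4,\dots$ give $\delta_{\rm sgn}(n,m,p)=0$ for $m\le n/2$.

Pairing seems wasteful, but it remains in use. Hallin and Paindaveine (2006) obtain exact distribution-freeness for a specified center and asymptotic distribution-freeness for an estimated one. Banerjee and Ghosh (2024) resort to differences to keep their high-dimensional tests exact.

Most later work on the SSCM with estimated location treats particular statistics. Boente, Rodriguez and Sued (2019) consider a fixed distribution on a Hilbert space, and Li, Wang, Yao and Zhou (2022) consider eigenvalues when $p$ is proportional to $n$. Zou, Peng, Feng and Wang (2014) correct the bias of the sign test of sphericity for $p=O(n^2)$. For fixed linear contrasts, the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973) explains why independence requires disjoint supports outside the normal model. We know of no earlier lower bound for arbitrary rules.

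We show that, outside the normal model, no exact rule improves on pairing when $p\ge 2n-1$. For approximate reproduction of the signs at $t$ distributions, pairing becomes asymptotically optimal when $p$ passes the order $n^2$.

Section 2 contains the lower bounds. Section 3 constructs a rule showing that the order $n^2$ is sharp. The proofs are in the appendix.

## 2. Lower bounds

The first result concerns a fixed sample size.

**Theorem 1.** *Let $n\ge2$ and $m>n/2$, and suppose that $H$ is not a point mass.*

*(I) If $p\ge 2n-1$, then $\delta_S(n,m,p)>0$.*

*(II) If $p\ge n+1$, then $\delta_{\rm sgn}(n,m,p)>0$.*

*(III) If $H$ has no atoms, then $\delta_S(n,m,p)\to1$ as $p\to\infty$, with $n$ and $m$ fixed.*

We add three remarks.

(I) For $p\ge2n-1$, pairing shows that the largest exactly attainable $m$ is $\lfloor n/2\rfloor$. For instance, take $n=30$ and $p=200$, one of the settings in the tables cited above. Then $m=29$ is attainable at the normal distribution. At any $t_\nu$ distribution the maximum is 15, however large $\nu$ is.

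(II) The theorem allows $H$ to be known. The bounds therefore also hold in the full elliptical model with unknown generator. Pairing is valid there too, provided the center is not an atom.

(III) A rule need not estimate the location, be equivariant, or produce its output as an average of outer products of signs. No other location estimator or bias correction avoids the bound.

The next theorem gives a quantitative version for the signs.

**Theorem 2.** *Let $n\to\infty$, with $p$ and $m$ depending on $n$. If*

*(I) the distribution is $t_\nu$ for a fixed $\nu>0$,*

*(II) $p/n^2\to\infty$, and*

*(III) $m\ge(1/2+\eta)n$ for a fixed $\eta>0$,*

*then $\delta_{\rm sgn}(n,m,p)\to1$.*

Both proofs use matrices $V$ with $n-1$ strong factors. Against these, an arbitrary rule does no better than a system of linear contrasts whose coefficients are chosen from only $n-1$ coordinates of the data. If $m>n/2$, the contrasts must overlap. Making overlapping contrasts independent requires the individual scales $\sigma_j$, and $n-1$ coordinates reveal these only up to a relative error of order $n^{-1/2}$. The remaining coordinates expose the resulting correlations.

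## 3. Sharpness of the threshold

**Theorem 3.** *Let $n\to\infty$, with $p$ and $m$ depending on $n$. If*

*(I) $E\sigma^{-12}<\infty$ and $E\sigma^\beta<\infty$ for some $\beta>0$,*

*(II) $n\le p=o(n^2)$, and*

*(III) $m\le(1-\eta)n$ for a fixed $\eta\in(0,1)$,*

*then $\delta_{\rm obs}(n,m,p)\to0$. Hence $\delta_{\rm sgn}$ and $\delta_S$ also tend to zero.*

Every $t_\nu$ distribution satisfies (I). The rule is a weighted Helmert transformation, applied to small groups whose signs are then randomized. It depends on $H$ only through an integer $k\ge3$ with $\beta(k-2)>8$.

1. Put $r=\lfloor\eta n/24\rfloor$, and let $x_j$ consist of the first $r$ coordinates of $X_j$. Set aside $4r$ disjoint pairs of observations. Let $\Omega$ be the inverse of the sum of $(x_a-x_b)(x_a-x_b)^T$ over these pairs.

2. Split the other observations into groups $I_1,\dots,I_T$ of size $k$, discarding any remainder. For $j\in I_t$, let $\{a,b\}\subset I_t\setminus\{j\}$ be the pair minimizing $(x_a-x_b)^T\Omega(x_a-x_b)$. Put
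$$\hat w_j=|(x_j-x_a)^T\Omega(x_j-x_b)|^{-1},\qquad \hat\Lambda_t=\sum_{u\le t}\sum_{j\in I_u}\hat w_j .$$

3. For $t>t_0=\lceil\eta T/3\rceil$, put $\hat b_t=(\hat\Lambda_t\hat\Lambda_{t-1})^{-1/2}$ and $\hat b_t'=\{\hat\Lambda_t+(\hat\Lambda_t\hat\Lambda_{t-1})^{1/2}\}^{-1}$. Define
$$\hat\mu_t=\hat b_t\sum_{u<t}\sum_{j\in I_u}\hat w_jX_j+\hat b_t'\sum_{j\in I_t}\hat w_jX_j .$$
The coefficients of the $X_j$ sum to one.

4. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_T\in\{-1,1\}$. Return $\tilde X_j=\epsilon_t(X_j-\hat\mu_t)$ for $j\in I_t$, $t>t_0$.

For large $n$, this returns at least $(1-\eta)n$ vectors. We close with two remarks on the scope of the results.

(I) The lower bounds concern whole distributions, uniformly over $V$, and the least favorable matrices are very ill-conditioned. They do not assert that a particular estimator loses half its efficiency at a particular $V$. They are thus compatible with the simulations of Dürre, Vogel and Tyler.

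(II) The threshold $n^2$ is established for $\delta_{\rm sgn}$ and $\delta_{\rm obs}$ at $t$ distributions. For $\delta_S$, Theorem 1(III) gives no rate, and the threshold may be larger. Exact reproduction for $p\le n$ is also left open.

## Appendix A. Proofs

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $1_n$ for the vector of ones.

For the lower bounds, let $p\ge n$ and $q=p-n+1$. Put
$$D={\rm diag}(\sigma_1^2,\dots,\sigma_n^2),\qquad Y=D^{1/2}Z',\qquad W=D^{1/2}Z'',$$
where $Z'$ and $Z''$ are standard normal matrices of sizes $n\times(n-1)$ and $n\times q$, independent of each other and of $D$. Given $Y$, the $\sigma_j$ are independent, and each has a law equivalent to $H$.

Call a random $m\times n$ matrix $A$ *admissible* if $A1_n=0$ and $A$ is conditionally independent of $(D,Z'')$ given $Y$. In that case, given $(Y,A,D)$, the columns of $AW$ are independent $N_m(0,ADA^T)$ vectors.

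Let $N$ be a standard normal $m\times p$ matrix, and let $N_i'$ consist of the first $n-1$ entries of its $i$th row. Let $O$ be an independent Haar orthogonal $m\times m$ matrix. Define
$$Q_{\rm sgn}=\mathcal L\{{\rm diag}(|N_i'|^{-1})N\},\qquad Q_S=\mathcal L\{O\,{\rm diag}(|N_{i1}|^{-1})N\}.$$

The following lemma reduces arbitrary rules to linear ones. Its use of diffuse priors follows the Hunt–Stein method (see Torgersen, 1991).

**Lemma 4.** *For each $*\in\{{\rm sgn},S\}$, there is an admissible $A$ such that*
$$d_{TV}\{\mathcal L(AY,AW),Q_*\}\le\delta_*(n,m,p).$$

*Proof.* For $\ell\in\mathbb N$, take a rule with error at most $\delta_*+1/\ell$. Independently of everything else, draw $\Theta$ uniformly from $[-\ell,\ell]^{n\times q}$ and $\log\lambda$ uniformly from $[-\ell,0]$. The matrix $G=(1_n,Y)$ is almost surely invertible. Given $(\Theta,\lambda)$,
$$\mathbb X_n=(Y,\ G\Theta+\lambda W)$$
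is a sample from model (1), with the first row of $\Theta$ determining the location.

We use the rule to produce an $m\times p$ matrix $U=(U',U'')$, where $U'$ has $n-1$ columns.

* For $*={\rm sgn}$, write the output vectors as rows. Divide each by the norm of its first $n-1$ entries, if this is nonzero.
* For $*=S$, put $K={\rm diag}(1,\ell^{-2},\dots,\ell^{-2})$ and apply the rule to $\mathbb X_nK$, obtaining $S$. Choose $U$ measurably with $U^TU=mK^{-1}SK^{-1}$, or put $U=0$ if this is impossible. Then multiply $U$ from the left by an independent Haar matrix.

Put $R=\{U''-(0,U')\Theta\}/\lambda$. Suppose for a moment that the output had exactly its target law. In the first case, $(U',R)$ would have law $Q_{\rm sgn}$. In the second, it would be distributed as $O\,{\rm diag}(c_i^{-1})N$ with $c_i=|N_{i1}|+O(\|N\|/\ell)$, and so would converge weakly to $Q_S$. For the actual rules and every open set $\mathcal O$, it follows that
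$$\liminf_{\ell}P\{(U',R)\in\mathcal O\}\ge Q_*(\mathcal O)-\delta_* . \tag{2}$$

Define $A=(0,U')G^{-1}$ and $\Theta'=\Theta+\lambda G^{-1}W$. Then $\mathbb X_n=(Y,G\Theta')$, and
$$A1_n=0,\qquad AY=U',\qquad R=AW+C/\lambda,\quad\text{where } C=U''-(0,U')\Theta'. \tag{3}$$

Given $(Y,D,Z'',\lambda)$, the matrix $\Theta'$ is uniform on a shifted cube. The shift has norm at most $\|G^{-1}W\|$, whose law does not depend on $\ell$. At a total variation cost tending to zero, we may therefore take $\Theta'$ uniform on the original cube and independent of $(Y,D,Z'',\lambda)$. We do so and define $R$ by (3). Inequality (2) remains valid.

Now $U'$ is conditionally independent of $(D,Z'')$ given $Y$, and $\lambda$ is independent of $C$. Thus $J=\|C\|/\lambda$ satisfies
$$P(1/a\le J\le a)\le 2\ell^{-1}\log a\qquad(a>1).$$

Along a subsequence, $(Y,D,Z'',U',R,J)$ converges in law, with the last three components taking values in one-point compactifications. The limit of $J$ lies in $\{0,\infty\}$. Conditional independence persists in the limit: the law of $(Y,D,Z'')$ is fixed, so the bounded functions of these variables that express it can be approximated in $L_1$ by continuous ones. In the limit, set $A=(0,U')G^{-1}$ if $U'$ is finite, and $A=0$ otherwise. This matrix is admissible.

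Pass to an almost surely convergent representation, and let $\mathcal K$ be compact. If $(U',R)\in\mathcal K$ infinitely often, then $U'$ and $AW$ have finite limits. By (3), the limit of $J$ is then finite, hence zero, and the limit of $(AY,AW)$ lies in $\mathcal K$. Fatou's lemma gives, along the subsequence,
$$\limsup_\ell P\{(U',R)\in\mathcal K\}\le P\{(AY,AW)\in\mathcal K\}. \tag{4}$$
Apply (2) and (4) to shrinking neighborhoods of $\mathcal K$. This yields $Q_*(\mathcal K)-\delta_*\le P\{(AY,AW)\in\mathcal K\}$, and inner regularity completes the proof. ∎

*Proof of Theorem 1.* A polynomial is multi-affine if it has degree at most one in each variable. By induction on the number of variables, a nonzero multi-affine polynomial in independent nondegenerate variables is nonzero with positive probability. If the variables have no atoms, it is nonzero almost surely.

Under both $Q_S$ and $\mathcal L(AY,AW)$, denote the first column by $u$ and the last $q$ columns by $R$. Given $u$ and a random matrix $\Sigma$, the columns of $R$ are independent $N_m(0,\Sigma)$ vectors. Under $Q_S$, we have $\Sigma=O\,{\rm diag}(N_{i1}^{-2})O^T$, and the entries of $O^Tu$ are $\pm1$. Hence
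$$\det\Sigma>0,\qquad u^T\Sigma u={\rm tr}\,\Sigma,\qquad u^T\Sigma^2u={\rm tr}\,\Sigma^2 . \tag{5}$$

*Claim.* Fix $u$ and $A$ with $A1_n=0$. If $m>n/2$, all $d$ for which $\Sigma=A\,{\rm diag}(d)A^T$ satisfies (5) are zeros of one nonzero multi-affine polynomial.

We may assume that $A$ has rank $m$, since otherwise there is no such $d$. With $a=A^Tu$ and $M=A^TA$, the equations in (5) read
$$\sum_j(a_j^2-M_{jj})d_j=0,\qquad \sum_{j,l}M_{jl}(a_ja_l-M_{jl})d_jd_l=0 .$$
If the first polynomial is nonzero, we are done. Otherwise $a_j^2=M_{jj}$ for all $j$, and the second polynomial is multi-affine.

Suppose that it also vanishes identically. Then, for all $j,l$, either $M_{jl}=0$ or $M_{jl}^2=M_{jj}M_{ll}$. So any two columns of $A$ are orthogonal or parallel, and the nonzero columns form $m$ mutually orthogonal classes of parallel vectors. Since $A1_n=0$, each class sums to zero and has at least two members. Thus $2m\le n$, a contradiction. This proves the claim.

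(I) Suppose that $\delta_S=0$. Lemma 4 gives an admissible $A$ with $\mathcal L(AY,AW)=Q_S$. Here $q\ge n$. The rank of $R$ is $\min(m,q)$ under $Q_S$, while that of $AW$ is at most $n-1$. Hence $m<n\le q$.

For bounded $f$ and $\Xi\in\mathbb R^{m\times q}$,
$$E\{f(u)e^{i\,{\rm tr}(\Xi^TR)}\}=E\{f(u)e^{-{\rm tr}(\Sigma\Xi\Xi^T)/2}\}.$$
The matrix $\Xi\Xi^T$ ranges over all positive semidefinite matrices. By uniqueness of Laplace transforms, the law of $(u,R)$ determines that of $(u,\Sigma)$. Therefore (5) holds almost surely with $\Sigma=ADA^T$. Conditioning on $(Y,A)$ contradicts the claim.

(II) Suppose that $\delta_{\rm sgn}=0$, and take $A$ from Lemma 4. Its rows are almost surely nonzero. Let $\rho_{ii'}$ be the correlations of $ADA^T$. Since $q\ge2$, for $i\ne i'$ we have
$$0=E\,{\rm sign}(R_{i1}R_{i'1}R_{i2}R_{i'2})=E\{(2/\pi)\arcsin\rho_{ii'}\}^2 ,$$
where the first equality is computed under $Q_{\rm sgn}$. Thus $\sum_jA_{ij}A_{i'j}\sigma_j^2=0$ almost surely. Conditioning on $(Y,A)$ shows that $A_{ij}A_{i'j}=0$ for all $j$. The rows of $A$ therefore have disjoint supports. Each support has at least two elements, so $2m\le n$, a contradiction.

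(III) Suppose that $\delta_S\le\delta<1$ along a sequence $p\to\infty$, and let $A_p$ be given by Lemma 4. Extract a weak limit of $(Y,D,A_pY)$ as in the proof of that lemma. The argument for (4) yields a single admissible $A$ with $d_{TV}\{\mathcal L(AY,AW),Q_S\}\le\delta$ for every fixed $q$. The same bound then holds with infinitely many columns.

With infinitely many columns, $\Sigma$ is a function of $R$ by the law of large numbers. Event (5) has probability one under $Q_S$. By the claim, it has probability zero under $\mathcal L(AY,AW)$. This contradicts $\delta<1$. ∎

For Theorem 2, we need a quantitative form of the fact that more than $n/2$ contrasts must overlap.

**Lemma 5.** *For $\eta,\theta\in(0,1)$, there is $c>0$ with the following property. Let $v\in\mathbb R^n$ satisfy $|v|^2\le2n$ and $\#\{j:|v_j|<\theta\}\le\eta n/4$. Let $B$ be an $m\times n$ matrix with rows of unit length, $Bv=0$ and $m\ge(1/2+\eta)n$. Then*
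$$\|BB^T-I_m\|^2+\sum_j\sum_{i\ne i'}B_{ij}^2B_{i'j}^2\ge c .$$

*Proof.* Put $\alpha=\min(1/4,\theta^2\eta/65)$, $\gamma=\eta\alpha/4$ and $c=\gamma\alpha^2$. Suppose that the inequality fails.

Write $B=P+N+L$ as follows. The matrix $L$ retains the columns of squared length less than $\gamma$. The matrix $P$ retains one entry of largest modulus in each other column, and $N$ contains the remaining entries. For nonnegative $x_i$ with sum $x$, we have $\sum_{i\ne i'}x_ix_{i'}\ge x(x-\max_i x_i)$. Consequently $\|N\|^2\le c/\gamma=\alpha^2$. Also $\|L\|^2\le\gamma n$.

Since $P$ has at most $n$ nonzero entries, at least $m-n/2\ge\eta n$ of its rows have at most one. From these rows, remove those whose row in $L$ has squared length above $\alpha$. Remove also those whose entry in $P$ lies in a column with $|v_j|<\theta$. Each step removes at most $\eta n/4$ rows.

The remaining set $I$ has at least $\eta n/2$ elements. Each row of the submatrix $P_I$ has a single nonzero entry, whose square is at least $1-\alpha-\alpha^2\ge1/2$. Thus
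$$|P_Iv|^2\ge\theta^2\eta n/4. \tag{6}$$

On the other hand, $BB^T=(P+N)(P+N)^T+LL^T$, where $PP^T$ is diagonal and $\|P\|_{\rm op}\le1$. The off-diagonal part of $LL^T$ therefore has norm at most $\sqrt c+2\alpha+\alpha^2\le4\alpha$. It follows that $\|L_I\|_{\rm op}^2\le5\alpha$. Using $Bv=0$, we get
$$|P_Iv|^2=|(N_I+L_I)v|^2\le2n(\alpha+\sqrt{5\alpha})^2\le16\alpha n,$$
which contradicts (6). ∎

*Proof of Theorem 2.* Outputs can be discarded, so we may take $\eta<1/2$ and $m=\lceil(1/2+\eta)n\rceil$. Let $A$ be given by Lemma 4. We construct a test, based on the last $q$ columns $R$, that separates $Q_{\rm sgn}$ from $\mathcal L(AY,AW)$. The test rejects $Q_{\rm sgn}$ if $R$ has a zero row, so only realizations of $A$ with nonzero rows need attention.

*Size of the correlations.* Let $Y_j$ be the $j$th row of $Y$. Put
$$f=\nu+n-1,\qquad v_j=\{f/(\nu+|Y_j|^2)\}^{1/2},\qquad \zeta_j=v_j^2\sigma_j^2.$$
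By conjugacy, the $\zeta_j$ are independent $f/\chi^2_f$ variables, independent of $(Y,A)$. The event $\mathcal Z$ that all $\zeta_j$ lie in $[1/2,3/2]$ has probability tending to one. Since $v_j^2=\zeta_j\sigma_j^{-2}$ and $E\sigma^{-2}=1$, the law of large numbers shows that $v$ satisfies the conditions of Lemma 5 with probability tending to one, for some $\theta=\theta(\nu,\eta)$.

Fix such a realization of $(Y,A)$. Obtain $B$ by normalizing the rows of $A\,{\rm diag}(v)^{-1}$, so that $Bv=0$. On $\mathcal Z$, the correlations of $ADA^T$ satisfy
$$\sum_{i\ne i'}\rho_{ii'}^2\ge\tfrac49\Psi,\qquad \Psi=\sum_{i\ne i'}\Big(\sum_jB_{ij}B_{i'j}\zeta_j\Big)^2 .$$
Given $\mathcal Z$, the $\zeta_j$ are still independent. Their common mean is at least $1/2$, and their variance is asymptotic to $2/n$. Lemma 5 therefore gives $E(\Psi\mid\mathcal Z)\ge c/n$ for large $n$.

The density of $\zeta_j$ is proportional to $z^{-f/2-1}e^{-f/(2z)}$, which is log-concave on $[1/2,3/2]$ for $f\ge6$. Carbery and Wright (2001, Theorem 8) show that a nonzero polynomial $\Psi$ of degree at most two in a log-concave random vector satisfies $P(|\Psi|\le x)\le C(x/E|\Psi|)^{1/2}$, with an absolute constant $C$. Put $\kappa=p^{-1/2}$. Since $\kappa=o(1/n)$, we conclude that, with probability tending to one, either $A$ has a zero row or
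$$\sum_{i\ne i'}\rho_{ii'}^2\ge8\kappa. \tag{7}$$

*The test.* We use an off-diagonal version of the statistic of Chen, Zhang and Zhong (2010) and Cai and Ma (2013). Under both laws, the columns of $R$ are conditionally independent $N_m(0,\Sigma)$ vectors. Under $Q_{\rm sgn}$, the matrix $\Sigma$ is diagonal.

Put $h=\lfloor q/2\rfloor$, and divide each row of $R$ by the root mean square of its first $h$ entries. Given $\Sigma$ and those entries, the next $h$ columns $y_1,\dots,y_h$ are independent $N_m(0,\Sigma_*)$ vectors, where $\Sigma_*$ has the same correlations as $\Sigma$. By Chebyshev's inequality, all diagonal entries of $\Sigma_*$ lie in $[1/2,2]$, except with probability $O(m/h)$. We work on this event.

Let $\psi_l$ and $M$ be the off-diagonal parts of $y_ly_l^T$ and $\Sigma_*$. Put
$$\tau=\binom h2^{-1}\sum_{l<l'}{\rm tr}(\psi_l\psi_{l'}).$$
Its conditional mean is $\|M\|^2$. The covariance operator $\mathcal C$ of $\psi_l$ is a compression of $\Xi\mapsto2\Sigma_*\Xi\Sigma_*$. Its operator norm is thus at most $2(2+\|M\|)^2$, and its Hilbert–Schmidt norm is at most $2(4m+\|M\|^2)$. Hence
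$${\rm Var}\,\tau=\frac{4\langle M,\mathcal CM\rangle}{h}+\frac{2\,{\rm tr}\,\mathcal C^2}{h(h-1)}\le C\Big(\frac{\|M\|^2+\|M\|^4}{h}+\frac{m^2}{h^2}\Big).$$

Reject when $\tau>\kappa$. Under $Q_{\rm sgn}$ we have $M=0$, whereas (7) implies $\|M\|^2\ge2\kappa$. Since $m/h=o(\kappa)$, Chebyshev's inequality shows that both error probabilities tend to zero. Lemma 4 now gives $\delta_{\rm sgn}\to1$. ∎

*Proof of Theorem 3.* The weights $\hat w_j$ are invariant under translations and invertible lower triangular transformations of the observations. The output is translation invariant and commutes with those transformations. By the Cholesky decomposition, we may thus assume $\mu=0$ and $V=I_p$, so that $X_j=\sigma_jZ_j$. A common factor in the weights does not affect the output, so we also normalize ${\rm tr}\,\Omega=1$.

Put $w_j=\sigma_j^{-2}$ and $\lambda_t=\sum_{j\in I_t}w_j$. Let $\bar X_t$ and $\bar x_t$ be the $w$-weighted means of the $X_j$ and $x_j$ in group $t$. Define $\Lambda_t,b_t,b_t',\mu_t$ as in the construction, with $w_j$ in place of $\hat w_j$.

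*Step 1: accuracy of the weights.* The matrix $\Omega^{-1}$ is proportional to $\sum_{l\le4r}\tau_l^2\phi_l\phi_l^T$. Here the $\phi_l$ are independent standard normal $r$-vectors, and the $\tau_l^2$ are independent copies of $\sigma_1^2+\sigma_2^2$, independent of the $\phi_l$. With probability tending to one, all but at most $r/2$ of the $\tau_l$ lie in a fixed compact subset of $(0,\infty)$.

For $N\ge r$, the singular values of a standard normal $N\times r$ matrix lie within $\sqrt r+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). So the sum over the nonexceptional $l$ has all its eigenvalues in $[cr,Cr]$. After the other terms are added, all eigenvalues are at least $cr$, and at least half are at most $Cr$. With probability tending to one, the normalized matrix therefore satisfies $\|\Omega\|^2\le\|\Omega\|_{\rm op}\le C/n$.

Put $z_j=x_j/\sigma_j$ and
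$$\omega_t=\max_{a,b\in I_t}|z_a^T\Omega z_b-1_{\{a=b\}}|.$$
For such an $\Omega$, the equivalence of moments of Gaussian quadratic forms gives $E(\omega_t^8\mid\Omega)\le Cn^{-4}$. In particular, $\max_t\omega_t=O_P(n^{-3/8})$.

For $j\in I_t$, let $\varrho_j$ be the minimum of $\sigma_a^2+\sigma_b^2$ over pairs in $I_t\setminus\{j\}$. It is independent of $w_j$, and $P(\varrho_j>x)\le Cx^{-\beta(k-2)/2}$. Hence $E\varrho_j^4<\infty$.

The squared distance $(x_a-x_b)^T\Omega(x_a-x_b)$ equals $\sigma_a^2+\sigma_b^2$ up to a relative error of at most $2\omega_t$. If $\omega_t\le1/6$, the selected pair thus has $\sigma_a^2+\sigma_b^2\le2\varrho_j$, and
$$|w_j/\hat w_j-1|\le w_j(\sigma_j+\sigma_a)(\sigma_j+\sigma_b)\omega_t\le2(1+w_j\varrho_j)\omega_t .$$
The maximum of the right-hand side over $j$ is $O_P(n^{1/4}n^{-3/8})=o_P(1)$.

Put $d_j=|\hat w_j/w_j-1|$ and $g_j=\sqrt{w_j}\,(1+\sqrt n\,d_j)$. The $\omega_t$ are independent of the scales in the groups, and $E\{w_j^2(1+w_j\varrho_j)^4\}<\infty$. Hence $\sum_jg_j^4=O_P(n)$. For a sufficiently large constant $M$, the event
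$$\max_jd_j\le\tfrac12,\qquad \sum_jg_j^4\le Mn,\qquad \Lambda_{t_0}\ge n/M,\qquad \max_t\max_{j\in I_t}\sqrt{w_j}\,|x_j-\bar x_t|\le M\sqrt n \tag{8}$$
therefore has probability as close to one as desired, for all large $n$. The last condition uses that $\sqrt{w_j}(x_j-\bar x_t)$ is, given the scales, centered normal with covariance at most $I_r$.

We work on (8), and constants may depend on $M$. With $\gamma_t^2=\sum_{j\in I_t}g_j^2$, we have $\lambda_t\le\gamma_t^2$ and $\sum_t(\gamma_t^2+\gamma_t^4)\le Cn$.

*Step 2: reduction to a normal mixture.* Let $\mathcal F$ be generated by the scales, $\Omega$ and all signed residuals $\epsilon_t(x_j-\bar x_t)$, $j\in I_t$, $t\le T$. The weights are unchanged if all residuals of a group change sign. They and the event (8) are therefore $\mathcal F$-measurable. By symmetry, $\epsilon$ is independent of $\mathcal F$.

Given the scales, the output is equivalent to the signed residuals of the groups $t>t_0$ together with a vector $y$. This vector collects, for $t>t_0$,

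* the first $r$ coordinates of $\epsilon_t\sqrt{\lambda_t}(\bar X_t-\hat\mu_t)$, and
* the last $p-r$ coordinates of $\tilde X_j/\sigma_j$, $j\in I_t$.

The residuals already have their target law. Under the target law, the vector corresponding to $y$ is standard normal and independent of them. It suffices to prove that $\mathcal L(y\mid\mathcal F)$ approaches the standard normal law in total variation, uniformly on (8).

Given $(\mathcal F,\epsilon)$, the vector $y$ is normal, say $N(e_\epsilon,I+\mathcal E_\epsilon)$, and its parts belonging to the $p$ different coordinates are independent.

*Step 3: the covariance.* Write $(X_j-\hat\mu_t)/\sigma_j=\sum_l\hat L_{jl}Z_l$ for $j\in I_t$, $t>t_0$. Define $L$ in the same way from $\mu_t$. We have
$$\bar X_t-\mu_t=(\Lambda_{t-1}/\Lambda_t)^{1/2}\Big(\bar X_t-\Lambda_{t-1}^{-1}\sum_{u<t}\lambda_u\bar X_u\Big).$$
Given the scales, these Helmert contrasts are independent $N_p(0,I_p/\lambda_t)$ vectors, independent of all within-group residuals. Consequently $LL^T=I$.

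On (8), $|\hat\Lambda_t-\Lambda_t|\le\sum_jw_jd_j\le C\sqrt n$. Thus $b_t$ and $b_t'$ are $O(1/n)$, and their estimates have errors $O(n^{-3/2})$. Let $J=(0,I)$ be the matrix selecting the output indices. The blocks indexed by groups then satisfy
$$\|(L-J)_{tu}\|\le C\gamma_t\gamma_u/n,\qquad \|(\hat L-L)_{tu}\|\le C\gamma_t\gamma_u/n^{3/2}. \tag{9}$$
Put $\Delta=\hat L\hat L^T-I$. Expanding $\hat L\hat L^T-LL^T$ and using $\sum_t\gamma_t^2\le Cn$ gives
$$\|\Delta_{tu}\|\le C\gamma_t\gamma_u/n^{3/2},\qquad \|\Delta\|^2\le C/n. \tag{10}$$
For each of the last $p-r$ coordinates, the covariance perturbation has blocks $\epsilon_t\epsilon_u\Delta_{tu}$.

In the first $r$ coordinates, only the group means remain random. There, each block $\hat L_{tu}$ is replaced by the scalar $\pi_t^T\hat L_{tu}\pi_u$, where $\pi_t=(\sqrt{w_j/\lambda_t})_{j\in I_t}$ is a unit vector. The corresponding compression of $L$ has orthonormal rows, by the Helmert identity above. So (9) and (10) hold for these coordinates as well.

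Let $\epsilon'$ be an independent copy of $\epsilon$, and put $\chi_t=\epsilon_t\epsilon_t'$. By (10), $\|\mathcal E_\epsilon\|_{\rm op}\le Cn^{-1/2}$. Expanding the logarithm separately for each coordinate gives
$$-\log\det(I-\mathcal E_\epsilon\mathcal E_{\epsilon'})=\sum_{t,u}h_{tu}\chi_t\chi_u+O(p/n^2),\qquad 0\le h_{tu}\le Cp\gamma_t^2\gamma_u^2/n^3 .$$
All mixed moments of the $\chi_t$ are nonnegative, so increasing the $h_{tu}$ increases the exponential moment of the sum. We also use the sub-Gaussian bound $E\exp\{a(\sum_t c_t\chi_t)^2\}\le(1-2a\sum_t c_t^2)^{-1/2}$. Taking expectations over the signs, we obtain
$$E\det(I-\mathcal E_\epsilon\mathcal E_{\epsilon'})^{-1}\le e^{Cp/n^2}\Big(1-\frac{Cp}{n^3}\sum_t\gamma_t^4\Big)^{-1/2}=1+o(1). \tag{11}$$

*Step 4: the mean.* The vectors
$$\xi_t=\epsilon_t\sum_{j\in I_t}\hat w_j(x_j-\bar x_t)=\epsilon_t\sum_{j\in I_t}(\hat w_j-w_j)(x_j-\bar x_t)$$
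are $\mathcal F$-measurable, and $|\xi_t|\le C\gamma_t$ by (8). The mean $e_\epsilon$ vanishes in the last $p-r$ coordinates. Its remaining part for group $t$ is $\epsilon_ta_t(\epsilon)+c_t$, where
$$a_t(\epsilon)=-\sqrt{\lambda_t}\,\hat b_t\sum_{u<t}\epsilon_u\xi_u,\qquad c_t=-\sqrt{\lambda_t}\,\hat b_t'\xi_t .$$
We have $E|a_t(\epsilon)|^2\le C\gamma_t^2/n$ and $\sum_t|c_t|^2\le C/n$. The terms $\chi_t\,a_t(\epsilon)^Ta_t(\epsilon')$ are martingale differences, so their sum has second moment at most $C\sum_t\gamma_t^4/n^2\le C/n$. Hence
$$E|e_\epsilon|^2\le C,\qquad E|e_\epsilon^Te_{\epsilon'}|\le Cn^{-1/2}. \tag{12}$$

*Step 5: conclusion.* We apply the truncated second moment method (see Ingster and Suslina, 2003). Let $f_\epsilon$ be the density of $N(e_\epsilon,I+\mathcal E_\epsilon)$ relative to the standard normal law, and let $E_0$ denote expectation under the latter. Completing the square gives
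$$E_0(f_\epsilon f_{\epsilon'})=\det(I-\mathcal E_\epsilon\mathcal E_{\epsilon'})^{-1/2}\exp\Big\{e_\epsilon^Te_{\epsilon'}+O\big(n^{-1/2}(|e_\epsilon|^2+|e_{\epsilon'}|^2)\big)\Big\}.$$

Fix $a>0$, and let $\bar f$ be the average of $f_\epsilon1_{\{|e_\epsilon|\le a\}}$ over $\epsilon$. By (12), the omitted mass $1-E_0\bar f$ is at most $C/a^2$. On the truncation event for both $\epsilon$ and $\epsilon'$, the inner product $e_\epsilon^Te_{\epsilon'}$ is bounded by $a^2$, and by (12) it tends to zero in probability. The Cauchy–Schwarz inequality and (11) therefore give $E_0\bar f^2\le1+o(1)$.

It follows that $E_0(\bar f-1)^2\le2C/a^2+o(1)$. The total variation distance in Step 2 is thus at most $C/a+C/a^2+o(1)$, uniformly on (8). Letting $n$, then $a$, and then $M$ tend to infinity completes the proof. ∎
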